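\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Individually-Private Computation with Side Information:\\
A Short Proof of a Corrected Capacity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user wants a linear combination of $D$ out of $K$ messages held by one server, and must hide, for each message, whether it takes part in the combination. The user already knows $M$ other messages, or one linear combination of them. Heidarzadeh and Sprintson stated that in both settings the capacity is $1/n$ for all $K,M,D$, where $n=\lceil K/(M+D)\rceil$.

We give a short proof of this formula, over every prime field, under the condition $nD\le K$. The condition holds whenever their protocol is well defined, and in further cases. The unrestricted statement is false: for $(K,M,D)=(11,1,6)$ the capacity is at most $1/3$ rather than $1/2$, and there is such an example for every $M$. For sufficiently large prime fields, we determine exactly the triples $(K,M,D)$ for which the formula holds.
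\end{abstract}

\section{Introduction}
This work concerns Individually-Private Computation (IPC) with a single server. The server holds $K$ independent messages, and a user wishes to learn a linear combination of $D$ of them with as little download as possible. The query must not change the probability that any given message is one of these $D$. The user has side information about $M$ other messages, whose identities the server does not know. It consists either of the messages themselves (IPC-SI) or of one linear combination of them (IPC-CSI).

Individual privacy was introduced in~\cite{HKRS}, and these two settings were introduced by Heidarzadeh and Sprintson~\cite{HS}. Their main result~\cite[Theorems~1 and~2]{HS} states that both capacities equal $1/n$ for all $K,M,D$, where $n=\lceil K/(M+D)\rceil$. For $D=1$, this is the capacity of private information retrieval with uncoded~\cite{KGHERS} or coded~\cite{HKS} side information. The achievability proof in~\cite{HS} uses the Generalized Modified Partition-and-Code (GMPC) protocol. That protocol mixes two placement rules with a weight $\beta$ defined by four formulas, and its privacy is checked separately for three kinds of positions.

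Later papers~\cite{EHS,HES} quote the formula for $M\ge1$ and treat $M=0$ as open. For $M=0$ and large fields, they prove it when $K \bmod D$ is zero or divides $D$; see also~\cite[Remark~4]{EH}. Their protocol extends to side information, and then has rate $1/n$ under the analogous divisibility condition~\cite[Remark~2]{EHS}.

\subsection{Main Contributions}
The main result of~\cite{HS} cannot be proved as stated, because it is false for some parameters, including some with $M\ge1$. Example~\ref{ex:counter} shows this in a few lines. The gap in the original proof is that $\beta$ can be negative.

Theorem~\ref{thm:main} proves the upper bound $1/n$ for all parameters, and equality whenever $nD\le K$. This covers every case in which the GMPC protocol is well defined (Remark~\ref{rem:range}). The proof, in Section~\ref{sec:main}, is self-contained and has no mixing weight and no case distinction. The simplification is to let the downloaded combinations overlap while drawing the positions of the demand from \emph{disjoint} parts. A part that is too short is padded with positions that its combination uses only for side information. Privacy then reduces to the identity $\frac{|F|}{K}\cdot\frac{D}{|F|}=\frac DK$ for each part $F$.

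Theorem~\ref{thm:range}, which is not needed for Theorem~\ref{thm:main}, shows how much of the original statement can be saved. It gives a necessary and sufficient condition for the formula over all sufficiently large prime fields. For some parameters with $nD>K$, small fields are left undecided (Remark~\ref{rem:open}).

Several ingredients come from earlier work. The converse is the acyclic-subgraph bound of index coding~\cite{BBJK}, combined with the greedy selection used in~\cite{KGHERS,HS}. Choosing a part with probability proportional to its size is from~\cite{KGHERS}, and overlapping combinations appear in~\cite{HKS,HS}. Forming the query by randomly permuting a fixed code is from~\cite{KHSO}, and the view of individual privacy as a balanced distribution on codewords appears in~\cite{HES,EH}. The two-dimensional block in Section~\ref{sec:range-ach} adapts the aligned block of~\cite{EHS,HES}.

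\section{Problem Formulation}
We use the model of~\cite{HS}, with bold letters for random variables. Fix a prime $q$ and integers $\ell\ge1$, $D\ge1$, $M\ge0$ and $K\ge M+D$, and let $\K\triangleq\{1,\dots,K\}$. The messages $\mathbf X_1,\dots,\mathbf X_K$ are independent and uniform on $\F_{q^\ell}$, so each has entropy $L\triangleq\ell\log_2q$.

An \emph{instance} $(W,V,S,U)$ consists of disjoint sets $W,S\subseteq\K$ of sizes $D$ and $M$, and nonzero coefficients $V=(v_i)_{i\in W}$ and $U=(u_i)_{i\in S}$ from $\F_q$. All instances are equally likely. The \emph{demand} is $Z\triangleq\sum_{i\in W}v_iX_i$. The \emph{side information} is $X_S\triangleq(X_i)_{i\in S}$ in the IPC-SI setting, and $Y\triangleq\sum_{i\in S}u_iX_i$ in the IPC-CSI setting.

The user sends a query $\mathbf Q$, which is a possibly random function of the instance. The instance and the query are jointly independent of the messages. The server returns an answer $\mathbf A$, which is a function of the query and the messages. A protocol must meet two conditions:
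\begin{itemize}
\item \emph{Individual privacy:} $\Pr(i\in\mathbf W\mid\mathbf Q=Q)=D/K$ for every $i\in\K$ and every query $Q$ that can occur.
\item \emph{Recoverability:} the answer, the query, the instance and the side information determine the demand.
\end{itemize}
The \emph{rate} of a protocol is $L/H(\mathbf A)$, and the \emph{capacity} is the supremum of the rates of all protocols, linear or not. Throughout, we write
\[
N\triangleq M+D,\qquad n\triangleq\lceil K/N\rceil,\qquad r\triangleq K-(n-1)N\in\{1,\dots,N\}.
\]

\section{Main Results}
\begin{theorem}\label{thm:main}
For all $K,M,D,q,\ell$, the capacities of the IPC-SI and IPC-CSI settings are at most $1/n$. If $nD\le K$, both are equal to $1/n$.
\end{theorem}

To describe the remaining parameters, let
\[
R\triangleq K-(n-1)D=r+(n-1)M,\qquad t\triangleq\lceil D/R\rceil .
\]
The condition $nD\le K$ is equivalent to $t=1$.

\begin{theorem}\label{thm:range}
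For every $\ell$, the following hold in both the IPC-SI and IPC-CSI settings.
\begin{itemize}
\item[(i)] If $tr>N$, the capacity is at most $1/(n+1)$ for every $q$.
\item[(ii)] If $tr\le N$ and $q>t$, the capacity is $1/n$.
\end{itemize}
In particular, for $q>t$, the capacity is $1/n$ if and only if $tr\le N$.
\end{theorem}

Every IPC-CSI protocol also works in the IPC-SI setting. We therefore prove the upper bounds for IPC-SI and construct the protocols, which are scalar-linear, for IPC-CSI.

\begin{remark}\label{rem:range}
For $D>r$, the GMPC protocol takes $\beta$ to be either $1-\frac{2D}{N+r}$ or $\frac rM\bigl(1-\frac{2D}{N+r}\bigr)$. Hence $\beta$ is a probability only if $D\le M+r$. This inequality implies $nD\le K$: the claim is trivial for $n=1$, and otherwise $K-nD=(n-1)M+r-D\ge M+r-D$. So Theorem~\ref{thm:main} contains every case established by the proof in~\cite{HS}. Example~\ref{ex:small} shows that it contains others.
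\end{remark}

\begin{remark}
For $M=0$, we have $R=r$ and $N=D$, so $tr\le N$ means that $r$ divides $D$. Thus the divisibility condition under which~\cite{EHS,HES} obtain the capacity $\lceil K/D\rceil^{-1}$ is also necessary.
\end{remark}

\begin{remark}\label{rem:open}
If the supremum defining the capacity is also taken over $q$, as in~\cite{HES}, then Theorem~\ref{thm:range} decides the validity of the formula for every $K,M,D$. For a fixed field, it leaves open the case where $tr\le N$ and $q\le t$. Example~\ref{ex:field} shows that the formula can fail there. We do not determine the exact capacity when $tr>N$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
\subsection{Converse}
Fix a protocol and a query $Q$. Call a pair $(W,B)$ \emph{feasible} if, given $\mathbf Q=Q$, there is a positive probability that $\mathbf W=W$ and $\mathbf W\cup\mathbf S=B$. A \emph{chain} is a sequence of feasible pairs $(W_1,B_1),\dots,(W_k,B_k)$ such that
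\[
W_j\not\subseteq B_1\cup\dots\cup B_{j-1}\qquad\text{for all } j.
\]
We say that it \emph{covers} $B_1\cup\dots\cup B_k$.

\begin{lemma}\label{lem:chain}
A chain that does not cover $\K$ can be extended by one more pair. If there is a chain of length $k$, then $H(\mathbf A\mid\mathbf Q=Q)\ge kL$.
\end{lemma}

\begin{proof}
By privacy, an uncovered index lies in $W$ for some feasible $(W,B)$, and this pair can be appended.

For the second claim, pick $i_j\in W_j\setminus(B_1\cup\dots\cup B_{j-1})$ for each $j$. These $k$ indices are distinct. Let $J$ be the set of all other indices, so that $B_j\subseteq J\cup\{i_1,\dots,i_j\}$. Suppose that we know the answer, $X_J$, and $X_{i_1},\dots,X_{i_{j-1}}$. Then we know every message indexed by $B_j$ except $X_{i_j}$. By recoverability, we can decode the demand of an instance that makes $(W_j,B_j)$ feasible, and then solve it for $X_{i_j}$. By induction, the answer and $X_J$ determine $X_{i_1},\dots,X_{i_k}$. Hence
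\[
H(\mathbf A\mid\mathbf Q=Q)\ge H(\mathbf X_{i_1},\dots,\mathbf X_{i_k}\mid\mathbf X_J)=kL.\qedhere
\]
\end{proof}

Fewer than $n$ sets of size $N$ cannot cover $\K$, so every query has a chain of length $n$. Therefore $H(\mathbf A)\ge H(\mathbf A\mid\mathbf Q)\ge nL$.

\subsection{Achievability}
Since $nD\le K\le nN$, we can split the positions $1,\dots,K$ into $n$ parts $F_1,\dots,F_n$ with sizes between $D$ and $N$. Pad each $F_j$ with arbitrary other positions to a set of size $N$, and let $c_j\in\F_q^K$ be the indicator vector of the padded set. The list of pairs $(F_j,c_j)$ is fixed in advance and known to the server. We use only the following properties, which hold here with $h=1$:
\begin{itemize}
\item[(P1)] each $c_j$ has exactly $N$ nonzero entries, its support contains $F_j$, and $|F_j|\ge D$;
\item[(P2)] every position lies in exactly $h\ge1$ of the sets $F_j$;
\item[(P3)] the vectors $c_j$ span a space of dimension at most $n$.
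\end{itemize}

\medskip
\noindent\textbf{Padded Partition Protocol:}

\emph{Step 1:} Independently of the instance, the user picks $j$ with probability $|F_j|/(hK)$, and then a uniformly random $D$-subset $T$ of $F_j$. The query is a pair $(\pi,\lambda)$, where $\pi$ is a permutation of $\K$ and $\lambda\in(\F_q\setminus\{0\})^K$. It is drawn uniformly from the pairs that satisfy
\begin{equation}\label{eq:query}
\pi(T)=W\qquad\text{and}\qquad\sum_{i\in\K}c_j(i)\lambda_iX_{\pi(i)}=Z+Y,
\end{equation}
where the second equation is an identity of linear forms in the messages.

\emph{Step 2:} For each vector $g$ in a fixed basis of the space in (P3), the server returns $\sum_{i\in\K}g(i)\lambda_iX_{\pi(i)}$.

\emph{Step 3:} The user combines these symbols to obtain the sum in~\eqref{eq:query}, and subtracts $Y$.

\begin{lemma}\label{lem:protocol}
For any list satisfying (P1)--(P3), this is an IPC-CSI protocol of rate at least $1/n$.
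\end{lemma}

\begin{proof}
The probabilities in Step~1 sum to one by (P2). The answer consists of at most $n$ elements of $\F_{q^\ell}$, and Step~3 returns $Z$.

For privacy, fix $(j,T)$. Condition~\eqref{eq:query} says that $\pi$ maps $T$ onto $W$ and the rest of the support of $c_j$ onto $S$, and it then prescribes $\lambda$ on that support. So every instance allows the same number of queries, namely $D!\,M!\,(K-N)!\,(q-1)^{K-N}$. Conversely, every pair $(\pi,\lambda)$ satisfies~\eqref{eq:query} for exactly one instance, which can be read off from the left-hand sides. As the instance is uniform, the query is uniform over all pairs $(\pi,\lambda)$, whatever $(j,T)$ is. Thus $\mathbf Q$ is independent of $\mathbf T$, and for every $i\in\K$,
\[
\Pr\bigl(\pi(i)\in\mathbf W\mid\mathbf Q=(\pi,\lambda)\bigr)=\Pr(i\in\mathbf T)
=\sum_{j:\,i\in F_j}\frac{|F_j|}{hK}\cdot\frac{D}{|F_j|}=\frac DK.\qedhere
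\]
\end{proof}

This proves Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:range}}
\subsection{Converse}
Part (i) follows from Lemma~\ref{lem:chain} and the next lemma.

\begin{lemma}
If $tr>N$, then every query of every IPC-SI protocol has a chain of length $n+1$.
\end{lemma}

\begin{proof}
Since $r\le N$, we have $t\ge2$. This means $nD>K$, and so $n\ge2$. From $tr>M+D>M+(t-1)R$ we get
\begin{equation}\label{eq:r}
r>M+(t-1)(n-1)M\ge2M.
\end{equation}
Suppose that some query $Q$ has no chain of length $n+1$. All probabilities below are conditional on $\mathbf Q=Q$. By Lemma~\ref{lem:chain}, every chain extends to a chain of length at most $n$ that covers $\K$. This has two consequences:
\begin{itemize}
\item[(a)] A chain of length $k$ covers at least $K-(n-k)N=(k-1)N+r$ indices.
\item[(b)] If $P$ is the set left uncovered by a chain of length $n-1$, then $|P|\ge r$, and $P\subseteq B$ for every feasible $(W,B)$ such that $W$ meets $P$.
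\end{itemize}
Fix a chain $(W_1,B_1),\dots,(W_n,B_n)$; it covers $\K$. Let $P_k$ be the set of indices that lie in $B_k$ and in no other $B_j$. Deleting a pair from a chain leaves a chain, so (b) applies to each $P_k$. The set $O$ of indices covered more than once has size at most $nN-K=N-r$. Call two distinct numbers $a,b\in\{1,\dots,n\}$ \emph{linked} if there is a feasible $(W,B)$ such that $W$ meets both $P_a$ and $P_b$.

First, we show that at most one pair $\{a,b\}$ is linked. Let $(W,B)$ link $a$ and $b$. By (b), $B$ contains $P_a\cup P_b$, so $B_a\cup B_b\cup B\subseteq B\cup O$ has at most $2N-r$ elements. By (a), the sequence $(W_b,B_b),(W,B),(W_a,B_a)$ is not a chain. Its first two terms do form a chain, so $W_a\setminus B_b\subseteq B$. Likewise $W_b\setminus B_a\subseteq B$. These two sets are disjoint, and each has at least $D-|B_a\cap B_b|$ elements. Using~\eqref{eq:r}, we obtain
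\[
|B_a\cap B_b|\ge D-\frac N2=\frac{N-2M}{2}>\frac{N-r}{2}.
\]
Suppose that $\{a',b'\}$ is a second linked pair, with $a'\notin\{a,b\}$. Counting the union of the sets $B_k$ with $B_a,B_b$ first and $B_{a'}$ last gives
\[
K\le nN-|B_a\cap B_b|-|B_{a'}\cap B_{b'}|<nN-(N-r)=K,
\]
which is impossible. We may therefore fix $a\ne b$ such that no pair other than $\{a,b\}$ is linked. Let $E\triangleq\K\setminus\bigcup_{k\ne a,b}B_k$. This set contains $P_a$, so it is nonempty.

Next, we bound the probability that $\mathbf W$ meets $E$. Let $k\ne a,b$, and let $(W,B)$ be feasible with $W$ meeting $P_k$. For each $j\ne k$, the set $W$ misses $P_j$, so at most $M$ elements of $P_j$ lie in $B$. Also, at most $M$ elements of $P_j$ lie outside $W_j$. Since $|P_j|\ge r>2M$, the set $W_j$ meets $P_j\setminus B$. It follows that $W\subseteq B_k$, for otherwise $(W_k,B_k),(W,B)$, followed by the other $n-1$ pairs $(W_j,B_j)$, would be a chain of length $n+1$. Thus the $n-2$ events $\{\mathbf W\cap P_k\ne\emptyset\}$ with $k\ne a,b$ exclude one another, and each excludes $\{\mathbf W\cap E\ne\emptyset\}$. By privacy, each of them has probability at least $D/K$. Hence
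\begin{equation}\label{eq:E}
\Pr(\mathbf W\cap E\ne\emptyset)\le1-\frac{(n-2)D}{K}=\frac{D+R}{K}.
\end{equation}

Lastly, for each feasible $(W,B)$ such that $W$ meets $E$, call $E\setminus B$ a \emph{gap}. It is the set left uncovered when $(W,B)$ is appended to the $n-2$ pairs with $k\ne a,b$, so (b) applies to it. Take a maximal family $G_0,\dots,G_s$ of pairwise disjoint gaps, and choose one index from each. No feasible $(W,B)$ has all $s+1$ chosen indices in $W$. Otherwise, $B$ would contain every $G_j$ by (b), and the gap $E\setminus B$ could be added to the family. By privacy and~\eqref{eq:E}, the expected number of chosen indices in $\mathbf W$ therefore satisfies
\[
\frac{(s+1)D}{K}\le s\cdot\frac{D+R}{K}.
\]
So $D\le sR$, that is, $s\ge t$. On the other hand, $G_1,\dots,G_s$ are disjoint sets of size at least $r$ inside $E\setminus G_0$, which has at most $N$ elements. Hence $tr\le sr\le N$, a contradiction.
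\end{proof}

\subsection{Achievability}\label{sec:range-ach}
For $n=1$, part (ii) is contained in Theorem~\ref{thm:main}. For $n\ge2$, it follows from the upper bound in Theorem~\ref{thm:main}, Lemma~\ref{lem:protocol}, and the next lemma.

\begin{lemma}
If $n\ge2$, $tr\le N$ and $q>t$, then there is a list satisfying (P1)--(P3) with $h=t$.
\end{lemma}

\begin{proof}
Let $e$ be the least integer such that $e\ge N+r$ and $te\ge(t+1)D$. The integer $D+R=N+r+(n-2)M$ satisfies both inequalities, so $e\le D+R$. We also have $te\le(t+1)N$. For $e=N+r$, this is the hypothesis $tr\le N$. For $e>N+r$, we must have $M\ge1$, and the minimality of $e$ gives $te<(t+1)D+t<(t+1)N$. In summary,
\[
(n-2)D\le K-e\le(n-2)N\qquad\text{and}\qquad D\le\frac{te}{t+1}\le N.
\]

Fix a set $E$ of $e$ positions, and split it into classes $E_0,\dots,E_t$ whose sizes differ by at most one. The size of $F_j\triangleq E\setminus E_j$ is $te/(t+1)$ rounded up or down, so it lies between $D$ and $N$. In particular, we can choose $G_j\subseteq E_j$ of size $e-N$. For $0\le j\le t$, define $c_j\in\F_q^K$ by
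\[
c_j(i)\triangleq
\begin{cases}
j-k, & i\in G_k,\ 0\le k\le t,\\
1, & i\in E\setminus(G_0\cup\dots\cup G_t),\\
0, & i\notin E.
\end{cases}
\]
Since $q>t$ is prime, the support of $c_j$ is $E\setminus G_j$, which has size $N$ and contains $F_j$. Since $c_j=c_0+j(c_1-c_0)$, these vectors span a space of dimension at most two. Each position of $E$ lies in exactly $t$ of the sets $F_0,\dots,F_t$.

Split the other $K-e$ positions into $n-2$ parts with sizes between $D$ and $N$. Pad them as in Section~\ref{sec:main}, and enter each resulting pair in the list $t$ times. This adds at most $n-2$ dimensions, so (P1)--(P3) hold.
\end{proof}

\section{Examples}
\begin{example}\label{ex:small}
Let $(K,M,D)=(11,2,2)$, as in~\cite[Example~2]{HS}. Take the parts $\{1,2,3,4\}$, $\{5,6,7,8\}$ and $\{9,10,11\}$, and pad the last one with position~$1$. The user selects them with probabilities $\frac4{11},\frac4{11},\frac3{11}$, and places the demand on two random positions of the selected part. Each position receives a demand index with probability $\frac4{11}\cdot\frac24=\frac3{11}\cdot\frac23=\frac2{11}$. Position~$1$ needs no separate treatment, because it carries side information whenever the last part is selected.

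For $(K,M,D)=(9,1,3)$, three parts of size three give the optimal rate $1/3$ in the same way. The GMPC protocol would require $\beta=-1/5$ here.
\end{example}

\begin{example}\label{ex:counter}
For any $M\ge0$, let $K=6M+5$ and $D=3M+3$. The case $M=1$ is $(K,M,D)=(11,1,6)$. Here $N=4M+3$ and $n=2$, so the formula of~\cite{HS} gives $1/2$. Using only Lemma~\ref{lem:chain}, we show that every query has a chain of length three, so that no protocol has rate above $1/3$.

Take a chain $(W_1,B_1),(W_2,B_2)$. If it does not cover $\K$, it can be extended. Otherwise, $\K\setminus B_1$ and $\K\setminus B_2$ are disjoint sets of size $2M+2$. Given the query, $\mathbf W$ meets each of them with probability at least $D/K>1/2$. So there is a feasible $(W,B)$ such that $W$ meets both. Since $|B|<4M+4$, the set $B$ misses an index of $\K\setminus B_j$ for some $j\in\{1,2\}$. Then $(W_j,B_j),(W,B)$ is a chain that does not cover $\K$, and it can be extended.
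\end{example}

\begin{example}\label{ex:field}
Let $(K,M,D)=(4,0,3)$, so that $n=2$, $r=1$ and $t=3$. By Theorem~\ref{thm:range}, the capacity is $1/2$ for every prime $q\ge5$. Now let $q=2$. Given any query, each index is absent from $\mathbf W$ with probability $1/4$, so the answer determines all four sums of three messages. These sums are linearly independent over $\F_2$, and hence the capacity is $1/4$. Some condition on the field is therefore needed in Theorem~\ref{thm:range}(ii).
\end{example}

\begin{thebibliography}{9}

\bibitem{HKRS}
A.~Heidarzadeh, S.~Kadhe, S.~El~Rouayheb, and A.~Sprintson, ``Single-server multi-message individually-private information retrieval with side information,'' arXiv:1901.07509, 2019.

\bibitem{HS}
A.~Heidarzadeh and A.~Sprintson, ``Private computation with individual and joint privacy,'' arXiv:2001.04545, 2020.

\bibitem{KGHERS}
S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El~Rouayheb, and A.~Sprintson, ``Private information retrieval with side information,'' arXiv:1709.00112, 2017.

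\bibitem{HKS}
A.~Heidarzadeh, F.~Kazemi, and A.~Sprintson, ``The role of coded side information in single-server private information retrieval,'' arXiv:1910.07612, 2019.

\bibitem{EHS}
N.~Esmati, A.~Heidarzadeh, and A.~Sprintson, ``Private linear transformation: The individual privacy case,'' arXiv:2102.01662, 2021.

\bibitem{HES}
A.~Heidarzadeh, N.~Esmati, and A.~Sprintson, ``Single-server private linear transformation: The individual privacy case,'' arXiv:2106.05222, 2021.

\bibitem{EH}
N.~Esmati and A.~Heidarzadeh, ``Multi-server private linear computation with joint and individual privacy guarantees,'' arXiv:2108.09271, 2021.

\bibitem{BBJK}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp.~1479--1494, 2011.

\bibitem{KHSO}
S.~Kadhe, A.~Heidarzadeh, A.~Sprintson, and O.~O. Koyluoglu, ``On an equivalence between single-server PIR with side information and locally recoverable codes,'' arXiv:1907.00598, 2019.

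\end{thebibliography}

\end{document}
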